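# Achilles' Heel Need Not Be at the Bottom: The Query Cost of Closed Layers in Deep Gaussian Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-open model keeps a few layers secret and publishes the rest. Huang et al. (2024) recommend hiding the bottom layers, since errors made there are amplified the most. We ask how many queries each closed layer costs an optimal attacker. We answer this for residual networks whose blocks are independent Matérn Gaussian fields of smoothness $\beta>1$ on a stream of fixed dimension $d\ge3$, with data uniform on an $m$-dimensional cube and depth $L\to\infty$. A closed set $I$ costs $\exp((\max_{\ell\in I}Q(\ell/L)+o(1))L)$ queries, where $Q$ is an explicit function of the Lyapunov exponents. With exponentially fewer queries, an attacker with exact adaptive access to every closed layer stays at chance level. With exponentially more, a computationally unbounded attacker recovers the classifier from random hard labels. One well-placed layer therefore has the same cost exponent as the fully closed network. This layer lies strictly inside the network exactly when $m<d$ and the mean of the top $m$ exponents exceeds $1/\beta$ times the largest. In that case, for a range of budgets, the protective layers form a window between **two** transition layers, and hiding every layer outside the window does not prevent recovery.

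## 1 Introduction

Secure hardware can hold only a small part of a large model, so a vendor who deploys on a customer's machine must choose which layers to close. Huang et al. (2024) study this choice for language models. They find that one or two bottom layers resist their fine-tuning attacks about as well as a fully closed model. They explain this by error amplification, formulate a transition layer for an idealized attention network, and propose SCARA, which closes the shortest adequate prefix.

Amplification tells us how *accurately* an attacker must learn a layer. It does not tell us *where* the layer must be learned. A bottom layer must be learned to high precision, but only on the data set. A higher layer tolerates larger errors, but its inputs have been stretched and folded by all the layers below it. Neither a random replacement of the layer nor the loss at initialization measures this second effect.

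In this paper, we compute both effects in a random residual network and find that either can dominate. Our contributions, all for the Gaussian model of Section 3, are as follows:

- We determine the exponential rate of the query cost of every closed set. The lower bound allows adaptive access to hidden representations, and the matching upper bound uses only random labels. (see Section 4.1)
- We locate a single layer that matches the fully closed model at every budget exponent except the critical one. We give an exact criterion for this layer to be at the bottom. When the criterion fails, there are budgets at which a prefix needs linearly many layers to do the work of one. (see Section 4.2)
- We show that SCARA's recovery difficulty score does not detect the difference. (see Section 5)

## 2 Related Works

**Semi-open Models.** Model extraction goes back to Tramèr et al. (2016), and Zanella-Béguelin et al. (2021) treat partly public language models. The closest work is Huang et al. (2024), from which we take the recovery ratio and the minimal closed set problem. Their theorem concerns rank collapse after one layer is replaced at random, and involves no query budget. We do not use it. They also observe that middle layers protect OPT-350M best. Bartlett et al. (2019) note that early parameters contribute more to their VC-dimension bound, which is another argument for the bottom.

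**Deep Gaussian Processes.** Our network is a residual deep Gaussian process (Damianou & Lawrence, 2013). The Markov chain of the distance between two inputs is the main tool of Dunlop et al. (2018) and Kozdoba & Mannor (2026), and we use it too. Poole et al. (2016) study the exponential stretching of data curves. Finocchio & Schmidt-Hieber (2023) obtain learning rates for a fixed compositional structure. Matzberger & Prochno (2026) study how depth obstructs the recovery of an *input* through known layers. We know of no earlier determination of the query cost of a layer as a function of its position.

**Dimension of Random Attractors.** Ledrappier & Young (1988) proved the dimension formula of Kaplan & Yorke (1979) for random diffeomorphisms. Our Lemmas 2 and 3 adapt the idea behind that formula to finite depth and non-invertible layers. The bump in our lower bound is the usual device of local nondeterminism (Pitt, 1978). Our upper bound ends with Occam's razor (Blumer et al., 1987).

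## 3 Preliminaries

### 3.1 Security Threat: Recovery of a Semi-open Network

**Victim Model.** Fix $d\ge3$, $1\le m\le d$, a gain $\sigma>0$ and a smoothness $\beta>1$. The *Matérn field* is the centered stationary Gaussian field on $\mathbb R^d$ with spectral density proportional to $(c_0+|\zeta|^2)^{-\beta-d/2}$. We normalize it so that the field and its partial derivatives have variance one. It is the infinite-width limit of a one-hidden-layer cosine network whose input weights are drawn from this density.

Let the $d$ coordinates of each of $F_1,\dots,F_L$, and a scalar readout $G$, be independent Matérn fields. The input $X$ is uniform on the unit cube of $\Pi=\mathbb R^m\times\{0\}\subset\mathbb R^d$, and

$$u_0=X,\qquad u_\ell=\varphi_\ell(u_{\ell-1})=u_{\ell-1}+\sigma F_\ell(u_{\ell-1}),\qquad f(X)=\operatorname{sign}G(u_L).$$

The layers in a nonempty set $I\subseteq[L]$ are closed. The other layers, the readout and all distributions are public.

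**Recovery Attacks.** An attack may be randomized and has unlimited computation. It ends by outputting a classifier $\hat f$. We consider two interfaces with budget $N\ge1$.

1. A **label attack** receives $N$ independent pairs $(X_i,f(X_i))$.
2. A **layer attack** makes $N$ adaptive queries $(\ell,z)\in I\times\mathbb R^d$. Each is answered with the exact values $\varphi_\ell(z)$ and $\nabla\varphi_\ell(z)$.

With $L$ layer queries one can compute the label, the logit and every representation of an input. Up to this factor, the information available to the FT-all, FT-closed and SEM attacks of Huang et al. lies between our two interfaces.

### 3.2 Problem Formulation

We score a classifier by its agreement with the victim. The recovery ratio of an attack is then

$$R(I)=\Pr[\hat f(X)=f(X)],$$

where the probability is over the network, the attack and a fresh input. Guessing gives $1/2$. For either interface, let $R_N(I)$ be the supremum of $R(I)$ over attacks with budget $N$. We ask the following question.

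*How large must $N$ be before $R_N(I)$ leaves $1/2$, and which layer makes this budget largest?*

## 4 Methodology

### 4.1 The Query Exponent of a Closed Set

**Model Overview.** Along an input, the layer Jacobians are independent copies of $J=\mathrm{Id}+\sigma\Gamma$, where $\Gamma$ has independent standard normal entries. Let $\lambda_1>\dots>\lambda_d$ be their Lyapunov exponents, and put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$. Explicitly,

$$\Lambda_k=\tfrac12\,\mathbb E\log\det\big(J_{[k]}^\top J_{[k]}\big),\tag{1}$$

where $J_{[k]}$ consists of the first $k$ columns of $J$. We have $\lambda_1>0$ for every $\sigma>0$ (see Appendix A.3). For $p\in\{m,d\}$ and $t,\rho\ge0$, define

$$H_p(t,\rho)=\sum_{i\le p}(\rho+\lambda_it)_+,\qquad h(\alpha,\rho)=\min\Big\{H_m(\alpha,\rho),\ \min_{0\le t\le\alpha}H_d(t,\rho)\Big\}.$$

The **query exponent** of a relative depth $\alpha\in[0,1]$, and that of a closed set, are

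$$Q(\alpha)=h\Big(\alpha,\frac{\lambda_1(1-\alpha)}{\beta}\Big),\qquad Q(I)=\max_{\ell\in I}Q(\ell/L).$$

**Theorem 1.** *In the model of Section 3.1, fix $\varepsilon>0$ and let $L\to\infty$. The following statements hold uniformly over nonempty $I\subseteq[L]$.*

*(1) If $N\le e^{(Q(I)-\varepsilon)L}$, then every layer attack has $R(I)\le1/2+o(1)$.*

*(2) If $N\ge e^{(Q(I)+\varepsilon)L}$, then some label attack has $R(I)=1-o(1)$. This attack leaves the open layers unchanged.*

**Remark 1:** The proof is in Appendix A, and the formula can be read as follows. Layer $\alpha L$ must be learned to accuracy $e^{-\lambda_1(1-\alpha)L}$. A function of smoothness $\beta$ must therefore be resolved at scale $e^{-\lambda_1(1-\alpha)L/\beta}$. At scale $e^{-\rho L}$, the typical inputs of this layer occupy about $e^{h(\alpha,\rho)L}$ cells. Each cell needs its own query.

**Remark 2:** Since the factor $L$ is negligible, both statements hold for both interfaces and for every interface between them. In particular, revealing representations does not change the exponent. Neither does revealing the Jacobians that a customer needs to fine-tune the layers below a closed one.

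### 4.2 Selecting the Closed Layer

Extend $k\mapsto\Lambda_k$ by linear interpolation to a function $\Lambda$ on $[0,d]$. The Kaplan–Yorke dimension is $D=\max\{x:\Lambda(x)\ge0\}$. Call the parameters **stretching** if

$$m<d\qquad\text{and}\qquad \Lambda_m/m>\lambda_1/\beta.$$

Set

$$\alpha_H=\frac{(D-m)\lambda_1}{(D-m)\lambda_1+\beta\Lambda_m}$$

for stretching parameters, and $\alpha_H=0$ otherwise.

**Theorem 2.** *In the model of Section 3.1, let $N=\lceil e^{\nu L}\rceil$ with $\nu>0$ fixed, and use either interface.*

*(1) If the parameters are not stretching, then $Q$ is nonincreasing. If they are stretching, then $0<\alpha_H<1$ and*

$$Q(\alpha)=\min\Big\{\frac{m\lambda_1}{\beta}(1-\alpha)+\Lambda_m\alpha,\ \frac{D\lambda_1}{\beta}(1-\alpha)\Big\}.\tag{2}$$

*This function increases strictly up to $\alpha_H$ and decreases strictly afterwards.*

*(2) Let $\ell_H=\max\{1,\lceil\alpha_HL\rceil\}$. If $\nu\ne Q(\alpha_H)$, then $R_N(\{\ell_H\})/R_N([L])\to1$.*

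*(3) Suppose that the parameters are stretching and $Q(0)<\nu<Q(\alpha_H)$. Put*

$$\alpha_-=\frac{\beta\nu-m\lambda_1}{\beta\Lambda_m-m\lambda_1},\qquad \alpha_+=1-\frac{\beta\nu}{D\lambda_1}.$$

*For every $\alpha\in(\alpha_-,\alpha_+)$ we have $R_N(\{\lceil\alpha L\rceil\})\to1/2$. For every $\varepsilon>0$ and every $I$ that avoids $[(\alpha_--\varepsilon)L,(\alpha_++\varepsilon)L]$, we have $R_N(I)\to1$.*

**Remark 3:** The proof is in Appendix B. Huang et al. ask for the smallest $I$ with $R(I)\le(1+\varepsilon)R([L])$. In our model, statement (2) answers this with one layer, whose position does not depend on the budget. In the regime of statement (3), a prefix needs at least $(\alpha_--o(1))L$ layers to satisfy the same inequality with $\varepsilon<1$.

**Remark 4:** The mean $\Lambda_m/m$ decreases with $m$, so the bottom is optimal exactly when the data dimension is large enough. It is always optimal for $m=d$ and never for $m=1$, where $\alpha_H=(D-1)/(D-1+\beta)$. For example, take $d=3$, $m=1$, $\beta=2$, and $\sigma$ large enough that $D=3$. The first layer costs $e^{(\lambda_1/2+o(1))L}$ queries. The middle layer costs $e^{(3\lambda_1/4+o(1))L}$, as does the whole network.

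## 5 Discussions

**Ineffectiveness of Recovery Difficulty.** SCARA's score $\mathrm{RD}(I)$ is the expected cross-entropy after the layers in $I$ are reinitialized. In our model it equals $\mathbb E\log(1+e^{-f(X)G(u_L')})$, where $u_L'$ is computed with independent copies of the closed layers. SCARA returns the shortest prefix whose score is at least $(1-\varepsilon)\mathrm{RD}([L])$.

**Proposition 1.** *As $L\to\infty$, both $\mathrm{RD}(\{1\})$ and $\mathrm{RD}([L])$ converge to $\mathbb E\log(1+e^g)$, where $g$ is standard normal.*

Thus SCARA returns $\{1\}$ for every fixed $\varepsilon>0$ and all large $L$. In the regime of Theorem 2(3), this choice is recovered with accuracy tending to one, while the fully closed model holds the attacker at chance.

**Limitations.** Our blocks are random and infinitely wide, and they are not softmax attention layers. Infinite width is what makes exponential costs possible, since a block with few parameters may be identified from few exact queries. The results are asymptotic in depth, and the attack of Theorem 1(2) is an exhaustive search. We give a mechanism by which a middle layer can be the best one, but we do not claim that it explains the observation on OPT-350M.

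## 6 Conclusion

We determined the query exponent of every closed set in a deep Matérn residual network. It is governed by the amplification above a layer and the spread of the data below it. A single layer attains the exponent of the fully closed network. That layer is at the bottom for data of high enough dimension, and strictly inside the network otherwise.

## A Proof of Theorem 1

We first straighten the network along one input. We then estimate how the data are spread at each depth and how nearby states separate, and finally prove the two statements.

Throughout, "with high probability" (w.h.p.) means with probability tending to one as $L\to\infty$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d,\beta,\sigma$ unless stated otherwise. The depth $L$ is large in terms of all fixed parameters. Balls are closed. The function $h$ is Lipschitz in both arguments, and $h(\alpha,\rho)\le d\rho$.

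### A.1 Model Overview

Let $\kappa(|z-z'|)$ be the covariance of the Matérn field, and put $\omega(r)=\sqrt{2-2\kappa(r)}$. We use three standard facts (Adler & Taylor, 2007; van der Vaart & van Zanten, 2011).

- **(F1)** The function $\kappa$ is continuous and tends to $0$ at infinity. Moreover, $\omega(r)/r\to1$ as $r\to0$, and $\omega(r)\ge c\min(r,1)$.
- **(F2)** For every noninteger $\beta'<\beta$, the field is locally $C^{\beta'}$. Its $C^{\beta'}$ norm on a unit ball has Gaussian tails.
- **(F3)** The squared reproducing kernel norm of a function $\chi$ is comparable to $\int|\hat\chi(\zeta)|^2(1+|\zeta|)^{2\beta+d}d\zeta$. If $\chi$ has norm one, the field can be written as $F^\circ+\xi\chi$, with $\xi$ standard normal and independent of $F^\circ$.

Recenter the layers along the input $X$:

$$\tilde F_i(v)=F_i(u_{i-1}+v),\qquad \psi_i(v)=\varphi_i(u_{i-1}+v)-u_i=v+\sigma\big(\tilde F_i(v)-\tilde F_i(0)\big).$$

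By stationarity, the $\tilde F_i$ are independent copies of $F_1$ and are independent of $X$. Hence the matrices $J_i=\nabla\psi_i(0)$ are independent copies of $J$, and

$$\psi_i(v)\sim\mathcal N\big(v,\ \sigma^2\omega(|v|)^2\,\mathrm{Id}\big).\tag{3}$$

Also, $u_i-X$ is a Gaussian random walk, so $\max_{i\le L}|u_i|\le L^2$ w.h.p.

The law of $J$ has full support in $GL_d(\mathbb R)$, and $\mathbb E\log^+\|J^{\pm1}\|<\infty$. Its Lyapunov exponents are therefore distinct (Gol'dsheid & Margulis, 1989). Extend $(J_i)$ to a two-sided independent sequence. The Oseledets–Pesin reduction theorem (Katok & Mendoza, 1995) then gives the following.

- **(F4)** For every $\eta>0$ there are random invertible matrices $C_i$ such that, almost surely, $i^{-1}\log\|C_i^{\pm1}\|\to0$ and each $\Delta_i=C_iJ_iC_{i-1}^{-1}$ is diagonal. The $k$-th diagonal entry of $\Delta_i$ has modulus in $[e^{\lambda_k-\eta},e^{\lambda_k+\eta}]$.

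The law of $J$ is invariant under orthogonal conjugation. Hence the subspace of vectors with growth rate at most $\lambda_{k+1}$ is uniformly distributed, and is almost surely transversal to any fixed $k$-plane. So a fixed $k$-frame has volume growth rate $\Lambda_k$. By the same invariance, its logarithmic volume increments are independent and identically distributed. This gives (1), as in Newman (1986).

Fix $\gamma=\min(1,\beta-1)/2$ and $A=2+3/\gamma$. Let $\eta>0$ be less than a quarter of every gap $\lambda_k-\lambda_{k+1}$, and put $\delta=e^{-A\eta L}$.

**Lemma 1.** *W.h.p. there are matrices $C_i,\Delta_i$ as in (F4) and $C^1$ maps $\Psi_i:\mathbb R^d\to\mathbb R^d$ such that, for all $i\le L$:*

*(a) $\|C_i^{\pm1}\|\le e^{\eta L}$;*

*(b) $\Psi_i(w)=C_i\psi_i(C_{i-1}^{-1}w)$ for $|w|\le\delta e^{\eta L}$, and $\|\nabla\Psi_i-\Delta_i\|\le\tau:=CLe^{-\eta L}$ everywhere;*

*(c) $C_0\Pi$ is the graph, over the first $m$ coordinates, of a linear map of norm at most $1/2$.*

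*Proof.* By transversality, $C_0\Pi$ is almost surely a graph over the first $m$ coordinates. Multiplying the last $d-m$ rows of every $C_i$ by one small random constant gives (c) and preserves (F4). Then (a) holds almost surely for all large $L$.

By (F2), w.h.p. $\|\nabla\tilde F_i(v)-\nabla\tilde F_i(0)\|\le L|v|^\gamma$ for all $|v|\le1$ and $i\le L$. Consider the remainder $C_i\psi_i(C_{i-1}^{-1}w)-\Delta_iw$, which vanishes at $0$. On $|w|\le2\delta e^{\eta L}$, its derivative has norm at most

$$\sigma Le^{2\eta L}\big(2\delta e^{2\eta L}\big)^\gamma\le2\sigma Le^{-\eta L}.$$

Multiply the remainder by a smooth cutoff that is supported in this ball and equals one on the ball of half the radius. Adding back $\Delta_iw$ gives $\Psi_i$. ∎

### A.2 Bounds on the Spread of the Data

Fix $0\le j\le\ell\le L$ and $r=e^{-\rho L}$ with $\rho>0$. Let $S_j$ be the set of $v_j\in\mathbb R^d$ whose orbit $v_i=\psi_i(v_{i-1})$ satisfies

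$$|v_i|\le\delta\quad(j\le i\le\ell),\qquad |v_\ell|\le r.$$

This set depends only on $\psi_{j+1},\dots,\psi_\ell$.

**Lemma 2.** *W.h.p., simultaneously for all $j,\ell,\rho$,*

$$\operatorname{vol}_d(S_j)=e^{-\left(H_d(\frac{\ell-j}{L},\rho)+O(\eta)\right)L},\qquad \operatorname{vol}_m(S_0\cap\Pi)=e^{-\left(H_m(\frac{\ell}{L},\rho)+O(\eta)\right)L}.$$

*Proof.* We work on the event of Lemma 1 and treat both cases together, with $p=d$ or with $(p,j)=(m,0)$. Let $t=\ell-j$. Let $k\ge1$ be the number of indices $i\le p$ with $\rho L+\lambda_it>0$. Then

$$e^{-LH_p(t/L,\rho)}=r^ke^{-\Lambda_kt}.$$

We follow orbits $w_i=\Psi_i(w_{i-1})$ starting from $w_j=C_jv_j$. Parametrize the starting point by its first $p$ coordinates $(a,b)\in\mathbb R^k\times\mathbb R^{p-k}$. By Lemma 1(a) and (c), this changes $p$-dimensional volume by a factor $e^{O(\eta L)}$.

*Invariant cone.* Write $w=(w^+,w^-)\in\mathbb R^k\times\mathbb R^{d-k}$, and consider the cone $|w^-|\le|w^+|$. Let $w\mapsto w'$ be one step of a tangent vector, or of the difference of two orbits. Then $|w'-\Delta_iw|\le\tau|w|$, so

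$$|w'^+|\ge e^{\lambda_k-2\eta}|w^+|\ \text{ in the cone},\qquad |w'^-|\le e^{\lambda_{k+1}+2\eta}\max(|w^+|,|w^-|)\ \text{ always}.\tag{4}$$

In particular, the cone is forward invariant. If $k=d$, the cone is the whole space and the second bound is not needed.

For fixed $b$, differences of starting points lie in the cone, by Lemma 1(c). By (4), the map $a\mapsto w_\ell^+$ multiplies distances by at least a positive constant. At each step, the tangent $k$-plane is a graph of slope at most one over the first $k$ coordinates. The map induced on these coordinates differs from the upper block of $\Delta_i$ by $O(\tau)$. Hence $a\mapsto w_\ell^+$ has Jacobian determinant of modulus $e^{\Lambda_kt+O(\eta L)}$. It is injective and open, with closed image, so it is a diffeomorphism of $\mathbb R^k$.

*Upper bound.* An orbit starting in $S_j$ stays in the region where Lemma 1(b) identifies the two dynamics. It satisfies $|b|\le1$ and $|w_\ell^+|\le re^{\eta L}$. Changing variables in $a$ and integrating over $b$ bounds the volume by $r^ke^{-\Lambda_kt+O(\eta L)}$.

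*Lower bound.* Put $\theta=\delta e^{-4\eta L}$. The set of $(a,b)$ with $|b|\le\theta$ and $|w_\ell^+|\le r\theta$ has volume $r^ke^{-\Lambda_kt+O(\eta L)}$. We show that it corresponds to a subset of $S_j$.

If $w_i$ is in the cone, then so are all later points, and (4) gives

$$|w_i|\le2r\theta\,e^{-\lambda_k(\ell-i)+2\eta L}.$$

Here $re^{-\lambda_k(\ell-i)}\le\max(r,re^{-\lambda_kt})\le1$, by the choice of $k$.

If $w_i$ is outside the cone, then so are $w_j,\dots,w_i$. By Lemma 1(c) this forces $k<p$, so $e^{\lambda_{k+1}t}\le r$ and $\lambda_{k+1}<0$. Moreover, $|a|<|w_j^-|\le\frac32|b|+\frac12|a|$, which gives $|w_j^-|\le3\theta$. By (4),

$$|w_i|\le6\theta\,e^{\lambda_{k+1}(i-j)+2\eta L}.$$

In both cases, $|w_i|\le\delta e^{-\eta L}$ for all $i$, and $|w_\ell|\le re^{-\eta L}$. Hence $C_i^{-1}w_i$ is an orbit of the maps $\psi_i$ that starts in $S_j$. ∎

Let $\mu_\ell$ be the law of $u_\ell$ given the network.

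**Lemma 3.** *Fix $\epsilon>0$. For $0\le\ell\le L$ and $r=e^{-\rho L}<1$, write $h=h(\ell/L,\rho)$.*

*(a) Uniformly in $\ell$ and $\rho$, w.h.p. $\mu_\ell(B(u_\ell,r))\le e^{-(h-\epsilon)L}$.*

*(b) There are sets $Z(\ell,r)\subset(r/\sqrt d)\mathbb Z^d\cap B(0,2L^2)$ of size at most $e^{(h+\epsilon)L}$, determined by the network alone, such that w.h.p. $\operatorname{dist}(u_\ell,Z(\ell,r))\le r$ for all $\ell$ and $r$ simultaneously.*

*Proof.* Choose $\eta$ small in terms of $\epsilon$. Let $\mathcal E$ be the event that the estimates of Lemma 2 hold.

(a) If $r>\delta$, then $h\le dA\eta<\epsilon$ and there is nothing to prove. Otherwise, run an independent input $X'$ through the same network, and let $v_i=u_i'-u_i$. Then $v_i=\psi_i(v_{i-1})$.

If $|v_\ell|\le r$, there are two possibilities. Either $v_0\in S_0\cap\Pi$, or there is a $j\in[1,\ell]$ with $|v_{j-1}|>\delta$ and $v_j\in S_j$.

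The vector $v_0$ has density at most one on $\Pi$ and is independent of $S_0$. Given $v_{j-1}$ with $|v_{j-1}|>\delta$, the vector $v_j$ has density at most $C\delta^{-d}$, by (3) and (F1), and is independent of $S_j$. On $\mathcal E$, each of these sets has volume at most $e^{-(h-C\eta)L}$. In each term of the union bound, we replace $\mathcal E$ by the volume bound for that one set and then condition on the set. This gives

$$\mathbb E\big[\mu_\ell(B(u_\ell,r))\mathbf 1_{\mathcal E}\big]=\Pr\big[|v_\ell|\le r,\ \mathcal E\big]\le C(L+1)\delta^{-d}e^{-(h-C\eta)L}.$$

Markov's inequality proves (a).

(b) Suppose first that the minimum defining $h$ is $H_m(\ell/L,\rho)$. Let $\pi$ be the image under $\varphi_\ell\circ\dots\circ\varphi_1$ of Lebesgue measure on $\Pi\cap B(0,2L^2)$. Otherwise, choose $j$ with $H_d((\ell-j)/L,\rho)\le h+C/L$. Let $\pi$ be the image under $\varphi_\ell\circ\dots\circ\varphi_{j+1}$ of Lebesgue measure on $B(0,2L^2)$.

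In both cases, $\pi$ depends only on the network and has total mass at most $CL^{2d}$. Let $Z(\ell,r)$ consist of the points $z\in(r/\sqrt d)\mathbb Z^d\cap B(0,2L^2)$ with

$$\pi(B(z,2r))\ge e^{-(h+\epsilon/2)L}.$$

These balls have bounded overlap, which gives the size bound. On $\mathcal E\cap\{\max_i|u_i|\le L^2\}$, Lemma 2 gives $\pi(B(u_\ell,r))\ge e^{-(h+\epsilon/2)L}$. Hence the lattice point nearest to $u_\ell$ belongs to $Z(\ell,r)$. ∎

### A.3 Separation of Nearby States

Let $g$ be standard normal in $\mathbb R^d$. For $0<q<1$ and $x>0$, put $\phi_q(x)=\mathbb E|e_1+xg|^{-q}$, which is continuous in $x$. Since $d\ge3$, the function $|v|^{-q}$ is strictly superharmonic, so $\phi_q(x)<1$.

By (1), $\lambda_1=\mathbb E\log|e_1+\sigma g|$. Jensen's inequality gives $e^{-q\lambda_1}\le\phi_q(\sigma)<1$, so $\lambda_1>0$. Also, $q^{-1}\log\phi_q(\sigma)\to-\lambda_1$ as $q\to0$.

**Lemma 4.** *Fix $\epsilon,M>0$, and let $(v_i)$ be the Markov chain with transition law (3). Then $\Pr[|v_T|\le M]\to0$ as $L\to\infty$, uniformly over $\epsilon L\le T\le L$ and $|v_0|\ge e^{-\lambda_1T+\epsilon L}$.*

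*Proof.* By rotation invariance,

$$\mathbb E\big[|v_{i+1}|^{-q}\mid v_i\big]=|v_i|^{-q}\,\phi_q\big(\sigma\omega(|v_i|)/|v_i|\big).$$

Thus $|v_i|^{-q}$ is a supermartingale. By (F1), $c_U=\sup_{0<r\le U}\phi_q(\sigma\omega(r)/r)<1$ for every $U>0$. Iterating the identity gives

$$\Pr\big[|v_i|\le U\text{ for all }i\le t\big]\le(U/|v_0|)^q\,c_U^{\,t}.\tag{5}$$

Choose $q$, and then $U_0$, so small that $c_{U_0}\le e^{-q(\lambda_1-\epsilon/2)}$. Apply (5) with $U_0$ and $t=T-\lceil\sqrt L\rceil$. The chain leaves $B(0,U_0)$ by time $t$, except with probability $e^{-q\epsilon L/2+O(\sqrt L)}$.

Now fix $U>M$, and apply (5) again from this exit time. W.h.p. the chain leaves $B(0,U)$ within $\lceil\sqrt L\rceil$ further steps. By the maximal inequality, it then returns to $B(0,M)$ with probability at most $(M/U)^q$. Let $L\to\infty$ and then $U\to\infty$. ∎

### A.4 Proof of Theorem 1

*Proof of (1).* Choose $\ell\in I$ with $Q(\ell/L)=Q(I)$, and reveal all other layers to the attacker. Put $T=L-\ell$. Since $N\ge1$, we have

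$$\varepsilon\le Q(I)\le\frac{d\lambda_1T}{\beta L}.$$

Let $\epsilon>0$ be small in terms of $\varepsilon$, and define $r$ by $r^\beta=e^{-\lambda_1T+2\epsilon L}$. Then $T\ge\epsilon L$ and $2r<1$. By the Lipschitz continuity of $h$ and Lemma 3(a), w.h.p.

$$\mu_{\ell-1}(B(u_{\ell-1},2r))\le p_0:=e^{-(Q(I)-\varepsilon/2)L}.\tag{6}$$

*The queries miss the test point.* Let $\mathcal M$ be the event that no query to layer $\ell$ lies in $B(u_{\ell-1},r)$. Condition on the network and the attacker's random seed. The query points $z_1,\dots,z_N$ are then fixed, and $u_{\ell-1}$ has law $\mu_{\ell-1}$.

If $B(z_i,r)$ contains a point satisfying (6), then this ball has mass at most $p_0$. Therefore

$$\Pr[\mathcal M^c]\le o(1)+Np_0=o(1).$$

*The missed ball hides a random kick.* Take a smooth function $\chi_1$ supported in the open unit ball, with $\chi_1(0)=1$. By (F3), the squared norm of $r^\beta\chi_1(\cdot/r)$ is at most

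$$C\int|\hat\chi_1(\zeta)|^2(r+|\zeta|)^{2\beta+d}\,d\zeta\le C.$$

Normalizing gives a function $\chi$ of norm one, supported in $B(0,r)$, with $\chi(0)\ge cr^\beta$. Applying (F3) to each coordinate, write $\tilde F_\ell=F^\circ+\xi\chi$, where $\xi$ is standard normal in $\mathbb R^d$.

Let $\mathcal G$ be generated by $X$, the seed, $G$, the layers other than $\ell$, and $F^\circ$. By stationarity, $\tilde F_\ell$ is jointly independent of the first four of these. Hence $\xi$ is independent of $\mathcal G$.

Until the attack queries layer $\ell$ in $B(u_{\ell-1},r)$, its run coincides with the run obtained by setting $\xi=0$. Thus $\mathcal M$ and $\hat f(X)\mathbf 1_{\mathcal M}$ are $\mathcal G$-measurable. By the Cauchy–Schwarz inequality,

$$2R(I)-1=\mathbb E[\hat f(X)f(X)]\le\Pr[\mathcal M^c]+\Big(\mathbb E\big[\mathbb E[f(X)\mid\mathcal G]^2\big]\Big)^{1/2}.\tag{7}$$

*The kick randomizes the label.* Let $u_i'$ be the states obtained by replacing $\xi$ with an independent copy $\xi'$. The expectation under the square root in (7) equals

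$$\mathbb E\big[\operatorname{sign}G(u_L)\operatorname{sign}G(u_L')\big]=\tfrac2\pi\,\mathbb E\arcsin\kappa(|u_L'-u_L|),\tag{8}$$

because $G$ is independent of both states.

We have $u_\ell'-u_\ell=\sigma\chi(0)(\xi'-\xi)$, whose norm is at least $e^{-\lambda_1T+\epsilon L}$ w.h.p. The later layers are independent of $(u_\ell,u_\ell')$, so the difference evolves by (3). Lemma 4 shows that $|u_L'-u_L|\to\infty$ in probability. By (F1), the quantity (8) tends to zero, which proves (1). ∎

*Proof of (2).* We construct a small finite class of classifiers that contains a good approximation of $f$.

*The class.* Put $K=\max\{A+5,\ 5(\beta+1)/(\beta-1)\}$. For a noninteger $\beta'\in((1+\beta)/2,\beta)$ and a small $\eta$, define tolerances and radii by

$$s_i=e^{-\lambda_1(L-i)-K\eta L},\qquad r_i=s_i^{1/\beta'}.$$

Constants may now also depend on $\beta'$. Take $\beta'$ close enough to $\beta$, and $\eta$ small enough, that for all $i$

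$$h\Big(\frac{i-1}{L},\frac1L\log\frac1{r_i}\Big)\le Q(i/L)+\frac\varepsilon4.$$

Lemma 3(b) with $\epsilon=\varepsilon/4$ gives sets $Z_i=Z(i-1,r_i)$. For $i\in I$, they have size at most $n_0=e^{(Q(I)+\varepsilon/2)L}$.

A *table* for layer $i$ lists at most $n_0$ points $z\in(r_i/\sqrt d)\mathbb Z^d\cap B(0,2L^2)$. Each listed point carries an $\mathbb R^d$-valued polynomial in $u-z$ of degree at most $\lfloor\beta'\rfloor$. The coefficients are multiples of $s_i$ of modulus at most $2L^3$. The table maps $u$ to the value at $u$ of the polynomial of the nearest listed point. Ties are broken in a fixed order, and an empty table is the identity.

Let $\mathcal H$ be the class of classifiers obtained by replacing each closed layer with a table. The attacker knows $\mathcal H$. Each table entry takes $O(L)$ bits, so $\log|\mathcal H|\le CL^2n_0$.

*A good member.* By (F2) and a union bound, w.h.p. every $\varphi_i$ has $C^{\beta'}$ norm at most $L^3$ on $B(0,3L^2)$. On this event, for each $i\in I$, list the points of $Z_i$ together with the rounded Taylor polynomials of $\varphi_i$. This defines $f^\circ\in\mathcal H$ from the network alone. At any point within $2r_i$ of $Z_i$, the table differs from $\varphi_i$ by at most

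$$CL^3r_i^{\beta'}+Cs_i\le L^4s_i.$$

Let $\hat u_i$ be the states of $f^\circ$ on the input $X$, and put $v_i=\hat u_i-u_i$. On the events of Lemmas 1 and 3(b), we claim that

$$|C_iv_i|\le iL^4e^{\eta L+2\eta i}s_i\qquad(0\le i\le L).\tag{9}$$

The case $i=0$ is clear. If (9) holds at $i-1$, then

$$|v_{i-1}|\le L^5e^{4\eta L}s_{i-1}\le\min(\delta,r_i).$$

Indeed, the choice of $K$ gives $s_{i-1}\le s_i\le\min(\delta,r_i)\,e^{-5\eta L}$. Hence Lemma 1(b) applies to $C_{i-1}v_{i-1}$. If $i\in I$, then $\hat u_{i-1}$ also lies within $2r_i$ of $Z_i$. For both open and closed layers, we obtain

$$|C_iv_i|\le e^{\lambda_1+2\eta}|C_{i-1}v_{i-1}|+e^{\eta L}L^4s_i.$$

Since $e^{\lambda_1}s_{i-1}=s_i$, this proves (9).

In particular, $|v_L|\le\delta$. W.h.p. we have $|G(u_L)|\ge1/L$, and $G$ is $L$-Lipschitz on $B(u_L,1)$. Since $L\delta<1/L$, it follows that $f^\circ(X)=f(X)$ w.h.p.

*The attack.* The attacker outputs a member of $\mathcal H$ that makes the fewest errors on the labeled sample. Given the network, Hoeffding's maximal inequality bounds its expected error by the least error in $\mathcal H$ plus

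$$\sqrt{2\log(2|\mathcal H|)/N}\le CLe^{-\varepsilon L/4}.$$

The least error in $\mathcal H$ has expectation $o(1)$, as $f^\circ$ shows. This proves (2). ∎

## B Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Fix $\rho>0$ and write $H_p(t)$ for $H_p(t,\rho)$. The function $H_p$ is convex, and

$$H_p(t)=\max_{0\le x\le p}\big(x\rho+\Lambda(x)t\big).$$

Taking $x=D$ shows that $H_p\ge D\rho$ whenever $p\ge D$.

Set $t_*=0$ if $D=d$. If $D<d$, put $k=\lfloor D\rfloor$. Then $\Lambda(D)=0$ and $\lambda_{k+1}<0$, and we set $t_*=\rho/|\lambda_{k+1}|$. At this $t_*$, the maximum defining $H_d$ is attained on all of $[k,k+1]$, which contains $D$. In both cases, $H_d(t_*)=D\rho$.

*Case $m\ge D$.* The convex functions $H_m\le H_d$ both attain their minimum $D\rho$ at $t_*$. Hence

$$h(\alpha,\rho)=\min_{0\le t\le\alpha}H_m(t,\rho).$$

This is nonincreasing in $\alpha$ and nondecreasing in $\rho$, so $Q$ is nonincreasing. The parameters are not stretching, because either $m=d$ or $\Lambda_m\le0$.

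*Case $m<D$.* Here $m<d$ and $\Lambda_m>0$. We claim that

$$h(\alpha,\rho)=\min\{m\rho+\Lambda_m\alpha,\ D\rho\}.\tag{10}$$

The inequality $\ge$ follows by taking $x=m$ in $H_m$ and $x=D$ in $H_d$.

For the converse, let $t_m=\sup\{t\ge0:\rho+\lambda_mt\ge0\}$. Then $t_*\le t_m\le\infty$, and $H_m(t)=m\rho+\Lambda_mt$ for $t\le t_m$. There are three ranges.

- If $\alpha\le t_*$, then $h\le m\rho+\Lambda_m\alpha\le H_m(t_*)\le D\rho$.
- If $t_*\le\alpha\le t_m$, then $h\le H_m(\alpha)=m\rho+\Lambda_m\alpha$ and $h\le H_d(t_*)=D\rho$.
- If $\alpha>t_m$, then $h\le D\rho\le H_d(t_m)=H_m(t_m)\le m\rho+\Lambda_m\alpha$.

This proves (10). Substituting $\rho=\lambda_1(1-\alpha)/\beta$ gives (2), with the endpoint $\alpha=1$ following by continuity.

The second branch of (2) is strictly decreasing. The first has slope $\Lambda_m-m\lambda_1/\beta$, which is positive exactly for stretching parameters. In that case the branches cross at $\alpha_H\in(0,1)$. Otherwise $Q$ is nonincreasing. This proves statement (1).

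Both $Q(\{\ell_H\})$ and $Q([L])$ converge to $Q(\alpha_H)$. By Theorem 1 and Remark 2, the two recovery ratios both tend to $1/2$ if $\nu<Q(\alpha_H)$, and both tend to $1$ if $\nu>Q(\alpha_H)$. This proves statement (2).

Finally, $\alpha_-$ and $\alpha_+$ are the two solutions of $Q(\alpha)=\nu$. We have $Q>\nu$ between them. Outside $[\alpha_--\varepsilon,\alpha_++\varepsilon]$, the function $Q$ stays below $\nu$ by a fixed margin. Statement (3) follows from Theorem 1. ∎

*Proof of Proposition 1.* For $I=[L]$, the difference $u_L'-u_L$ has law $\mathcal N(0,2\sigma^2L\,\mathrm{Id})$. For $I=\{1\}$, the difference $u_1'-u_1$ has law $\mathcal N(0,2\sigma^2\,\mathrm{Id})$ and then evolves by (3), so Lemma 4 applies. In both cases, $|u_L'-u_L|\to\infty$ in probability.

Given the two states, $(G(u_L),G(u_L'))$ is a standard Gaussian pair with correlation $\kappa(|u_L'-u_L|)$. This correlation tends to zero in probability. The conditional expected loss is a bounded continuous function of the correlation, and at correlation zero it equals $\mathbb E\log(1+e^g)$. ∎
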